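# TERM COVERS, NON-LINEAR TREE GRAMMARS, AND INVERSE RESOLUTION OF BOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse resolution is meant to replace data by a small theory. We show that its search can be directed in polynomial time, with a guarantee on the size of the theory, when the number of variables in the absorbed unit clauses is bounded by a constant $K$. We consider non-recursive theories with one clause for each predicate, over a fixed finite set of function symbols. If a ground fact of size $n$ follows from such a theory of size $d$, our algorithm finds one of size $\exp O(\sqrt{\log n\cdot\log(d\log n)})$ with the same bound $K$. This is $n^{o(1)}$ whenever $d$ is. The algorithm also approximates the smallest non-linear tree grammar of rank $K$ within a factor $O(n^{1/3}\log^6 n)$, by a grammar of rank $K+1$. If the output need not obey any bound on variables, we reach size $O(d^2\log n)$, and come within a factor $O(\log n)$ of that smallest grammar. If the optimal theory need not obey a bound either, and one-way functions exist, then no polynomial-time algorithm guarantees size $n^{1-\varepsilon}$ when size $n^\varepsilon$ is possible.

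**Keywords** Inverse resolution, absorption, term partition, tree grammar, approximation.

## 1. Introduction

In the system CIGOL of Muggleton and Buntine (1988), inverse resolution steps are chosen to make a theory smaller. Nienhuys-Cheng and Flach (1991) gave a complete algorithm for one of these steps, the absorption of a positive unit clause. They describe a generalization by a *term partition*, in which each block of equal term occurrences becomes one variable. Their algorithm is non-deterministic, and they point out that it lacks direction. Three examples show what is involved in directing it.

(*i*) Let $C=P(f(f(a,a),f(b,b)))$. If we invent the unit clause $Q(x,f(x,x))$ and absorb it twice, we obtain $P(f(y,z))\vee{\sim}Q(a,y)\vee{\sim}Q(b,z)$. Invented clauses can be treated in the same way in their turn. The result is a hierarchy of definitions from which $C$ follows by resolution.

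(*ii*) A ground term with $m$ occurrences of $a$ has at least $2^m-1$ generalizations with one variable. So the search space is exponential even if we allow only one block.

(*iii*) Let $A_0(x):=x$ and $A_i(x):=f(A_{i-1}(h_0(x)),A_{i-1}(h_1(x)))$. The term $A_m(a)$ has size $n=\Theta(m2^m)$ and is described by $O(\log n)$ symbols. It contains $2^m$ different chains of $m$ unary symbols. In a *linear* description, where no definition repeats a variable, each chain crosses an edge of some right-hand side, and each edge is crossed by fewer than $m$ chains. A linear description therefore has size $\Omega(n/\log^2 n)$.

The best linear description can be approximated within a factor $O(\log n)$ (Jeż & Lohrey, 2016). Example (*iii*) shows that this says almost nothing once a block may contain several occurrences. We are left with two questions:

- Can a polynomial number of term partitions stand in for all of them?
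- Can we choose among these, in polynomial time, a hierarchy which is provably small?

We answer both for every fixed bound $K$ on the number of variables. In section 2 we introduce *covers*, in which instances of terms may overlap, and use them to relate resolution to tree grammars. In section 3 we show that $K+1$ examples suffice to choose a term partition. This gives polynomially many candidates.

In section 4 we build a hierarchy from the candidates, one level at a time. Theorem 5 bounds its size. Theorem 6 gives a much better bound, at the price of an output which is an encoding of the data and has no bound on its variables. Theorem 7 shows, assuming one-way functions, that we cannot compete in this way with unrestricted theories.

## 2. Derivations, programs and covers

We fix a finite set of function symbols, including a constant $a$ and a binary symbol $f$. We also fix an integer $K$ which is at least as large as every arity. Constants hidden by $O$ depend on these choices. Constants count as function symbols, and $\|u\|$ is the number of occurrences of function symbols in a term $u$. Throughout, $t$ is a ground term with $n\ge2$ symbols. Logarithms have base 2.

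### 2.1 Derivations and programs

**Definition.** A *derivation* is a sequence $D_1,\ldots,D_q$ of definite clauses with different head predicates $P_1,\ldots,P_q$, where the negative literals of $D_i$ use only $P_1,\ldots,P_{i-1}$. Let $U_i$ be the unit clause obtained by resolving each literal ${\sim}P_j(\ldots)$ of $D_i$ with a fresh copy of $U_j$. We require that these resolutions succeed. If $U_q=P_q(t)$, we have a derivation *of* $t$. Its *size* is the number of symbols in $D_1,\ldots,D_q$. Its *width* is the largest number of variables in any $U_i$. We write $d_K(t)$ for the least size of a derivation of $t$ of width at most $K$.

Read backwards, $D_i$ arises from $U_i$ by absorbing earlier unit clauses. There is no restriction on the sizes of the $U_i$, or on the direction in which variables are bound.

**Definition.** A *program* is a sequence of definitions $A(x_1,\ldots,x_k):=e$. Here $A$ is a new *name*, and $e$ is built from the *parameters* $x_1,\ldots,x_k$, function symbols and earlier names. Unfolding all names gives a term $\mathrm{val}(A)=\mathrm{val}(e)$. A program *for* $t$ ends in a name without parameters whose value is $t$. Its *size* is the number of symbols in the right-hand sides, and its *rank* is the largest $k$. Its *depth* is the largest number of defined names in a chain where each uses the next. We write $g_K(t)$ for the least size of a program for $t$ of rank at most $K$.

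Programs are also known as non-linear straight-line tree grammars. Notice that $g_K(t)\le n$. We treat a function symbol $h$ as a name without a definition. Its value is the *basic term* $h(x_1,\ldots,x_k)$. A *call* is an occurrence of a non-variable subexpression in a right-hand side.

A program is *trimmed* if every parameter of a name occurs in its value and every defined name is reachable from the last one. We can trim a program by deleting unused parameters, the corresponding arguments, and unreachable definitions. This does not increase size, rank or depth.

### 2.2 Covers

**Definition.** Let $\tau$ be a term or an atom, and $\eta$ a substitution on its variables. The pair $(\tau,\eta)$ *covers* the terms $\tau'\eta$, where $\tau'$ is a non-variable subterm of $\tau$. A *cover* of a term or atom $u$ is a set of pairs which together cover every non-variable subterm of $u$. The cover is *internal* if $\tau\eta$ is a subterm of $u$ for each of its pairs.

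Equal subterms need to be covered only once, and the pairs may overlap freely.

With a call $B(e_1,\ldots,e_k)$ we associate the pair $(\mathrm{val}(B),\{x_i/\mathrm{val}(e_i)\})$. In a trimmed program, induction on the right-hand side of $A$ gives two facts.

- (T1) The pairs of its calls form an internal cover of $\mathrm{val}(A)$.
- (T2) The sum of $\|\mathrm{val}(B)\|$ over its calls is at most $\|\mathrm{val}(A)\|$.

By (T1), the value of every defined name has an instance among the subterms of $t$. We can also go back from covers to programs.

**Theorem 1.** Let $u_1,\ldots,u_q$ be terms or atoms with at most $K$ variables each. Let $\Gamma_i$ be a cover of $u_i$ which uses only basic terms and $u_1,\ldots,u_{i-1}$. Let $m=\sum_i|\Gamma_i|$, and suppose that a chain of $u_i$'s, each using the next, has at most $L$ members. If $t$ is a ground subterm of $u_q$, then we can construct in polynomial time a program for $t$ of rank at most $K$ and size $O(mL)$.

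**Proof.** For each non-variable subterm $v$ of $u_i$ we introduce a name $A_{i,v}$, whose parameters are the variables of $v$. Choose $(\tau,\eta)\in\Gamma_i$ and a non-variable subterm $\tau'$ of $\tau$ with $v=\tau'\eta$. Let $y_1,\ldots,y_k$ be the variables of $\tau'$. The right-hand side of $A_{i,v}$ is $B(e_1,\ldots,e_k)$, defined as follows.

- $B$ is the function symbol of $\tau$ if $\tau$ is basic. Otherwise $\tau=u_j$ for some $j<i$, and $B=A_{j,\tau'}$.
- $e_l$ is $y_l\eta$ if this is a variable. Otherwise it is $A_{i,y_l\eta}$ applied to its parameters.

Each $y_l\eta$ is a proper subterm of $v$. By induction on $i$ and then on the size of $v$, the definitions are not circular and $\mathrm{val}(A_{i,v})=v$. Each has size $O(1)$.

Call a name an *entry* if it is $A_{q,t}$, or is $A_{i,y\eta}$ for some $(\tau,\eta)\in\Gamma_i$ and some variable $y$ of $\tau$. There are at most $Km+1$ entries. Apart from entries, a definition uses only its outermost name $B$. Following outermost names from an entry, we meet at most $L$ defined names. So at most $(Km+1)L$ definitions are reachable from $A_{q,t}$, and we keep only these. ∎

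To apply this to derivations we need a familiar property of most general unifiers (mgu's).

**Lemma 1.** Let $\sigma$ be an mgu of a finite set $E$ of equations, and $x$ a variable of $E$. Every non-variable subterm $v$ of $x\sigma$ equals $w\sigma$ for some non-variable term $w$ occurring in $E$.

**Proof.** Suppose not. Obtain $\sigma'$ by replacing all occurrences of $v$ in the values of $\sigma$ by one new variable. By induction on the terms $w$ occurring in $E$, the same replacement turns $w\sigma$ into $w\sigma'$. So $\sigma'$ unifies $E$. But $\|x\sigma'\|<\|x\sigma\|$, so $\sigma'$ is not an instance of $\sigma$. ∎

**Theorem 2.** A program for $t$ of size $g$ and rank at most $K$ can be turned in polynomial time into a derivation of $t$ of size $O(g)$ and width at most $K$. Conversely, $g_K(t)=O(d_K(t)^2)$.

**Proof.** Consider a definition $A(\bar x):=e$. From the inside out, replace each call $B(\bar e)$ of a defined name by a new variable $y$, and record the literal ${\sim}P_B(\bar e,y)$. If $e'$ is what remains of $e$, take the clause with head $P_A(\bar x,e')$ and the recorded literals. By induction its unit clause is $P_A(\bar x,\mathrm{val}(A))$.

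For the converse, take a derivation of size $d$ and width at most $K$. We have $U_i=H\sigma$, where $H$ is the head of $D_i$ and $\sigma$ is the mgu of the atoms in its negative literals with the copies of the $U_j$. By Lemma 1, every non-variable subterm of $U_i$ is $w\sigma$ for a non-variable term $w$ occurring in $D_i$ or in one of these copies. So $U_i$ has a cover with one basic pair for each occurrence of a function symbol in $D_i$, and one pair $(U_j,\eta)$ for each negative literal. Theorem 1 applies with $m\le d$ and $L\le d$. ∎

### 2.3 Programs of small depth

**Lemma 2.** There is a constant $\kappa$ such that, with $g=g_K(t)$, the term $t$ has trimmed programs with at most $\kappa$ calls in each definition and

1) rank at most $K$ and $O(g)$ names, hence depth $O(g)$;
2) rank at most $K+1$, $O(g\log n)$ names and depth $O(\log^2n)$.

**Proof.** 1) Trim a smallest program. Remove each name $A$ whose value is a variable, replacing $A(e)$ by $e$. Give every non-variable proper subexpression a name of its own, with its variables as parameters. Every right-hand side now has the form $B(e_1,\ldots,e_k)$, where each $e_i$ is a variable or a name applied to variables.

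2) In each of these definitions choose a call whose name $B$ has the largest $\|\mathrm{val}(B)\|$, and call it *heavy*. By (T2), the names of the other calls in the definition of $A$ have values with at most $\|\mathrm{val}(A)\|/2$ function symbols. Let $A^j$ be the name reached from $A$ by following $2^j$ heavy calls, stopping at a function symbol. For some $J=O(\log n)$, every $A^J$ is a function symbol.

For $j\le J$ we introduce a name $C_{A,j}$ and a tuple of names $\bar G_{A,j}$ such that $A(\bar x)$ has the same value as
$$C_{A,j}\big(\bar x,\;A^j(\bar G_{A,j}(\bar x))\big).\tag{1}$$
The name $C_{A,0}(\bar x,y)$ is defined by the right-hand side of $A$ with its heavy call replaced by $y$. The names $\bar G_{A,0}(\bar x)$ are defined by the arguments of that call. For a function symbol $A$ we take $y$ and $\bar x$ respectively. With $B=A^j$, put
$$C_{A,j+1}(\bar x,y):=C_{A,j}\big(\bar x,C_{B,j}(\bar G_{A,j}(\bar x),y)\big),\qquad \bar G_{A,j+1}(\bar x):=\bar G_{B,j}(\bar G_{A,j}(\bar x)).$$
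Substituting (1) for $B$ into (1) for $A$ gives (1) for $j+1$.

Now redefine each old name $A$ by (1) with $j=J$. A chain of calls from $A$ passes through at most $J+1$ new names. It then ends, or reaches an old name whose value has at most half as many function symbols as $\mathrm{val}(A)$. So the new definitions are not circular, the values are unchanged, and the depth is $O(J\log n)$. Finally, trim the program. ∎

## 3. Term partitions from examples

### 3.1 Dependent substitutions

**Definition.** Let $X$ be a set of at most $K$ variables, and consider ground substitutions on $X$. We say that $\theta$ *satisfies* the equation $w=w'$ if $w\theta=w'\theta$. It *depends on* a non-empty set $\Theta$ if it satisfies every equation over $X$ which all members of $\Theta$ satisfy. Nothing depends on the empty set.

**Lemma 3.** If no member of $\theta_1,\ldots,\theta_r$ depends on the set of its predecessors, then $r\le K+1$.

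**Proof.** For $j\ge2$ choose an equation $E_j$ satisfied by $\theta_1,\ldots,\theta_{j-1}$ but not by $\theta_j$. Unify $E_r,E_{r-1},\ldots,E_2$ in this order. This succeeds, because $\theta_1$ satisfies them all. When we come to $E_j$, the mgu found so far has $\theta_j$ as an instance, so it does not unify $E_j$. Hence each of the $r-1$ equations eliminates a further variable of $X$. ∎

### 3.2 Choosing the occurrences

We now write terms as words in prefix notation, without parentheses. No term is a proper prefix of another. A *factor* is a contiguous part of a word.

**Algorithm.** *Generalization from examples.*

Input: ground words $v_1,\ldots,v_r$ and ground substitutions $\theta_1,\ldots,\theta_r$ on $X$, with $r\ge1$.

Output: a word $\pi$ with $\pi\theta_j=v_j$ for all $j$, or failure.

Repeat until all $v_j$ are empty:

1. If there is an $x\in X$ such that every $v_j$ begins with $x\theta_j$, write the first such $x$ and delete these prefixes.
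2. Otherwise, if all $v_j$ begin with the same symbol, write it and delete it from each.
3. Otherwise fail.

**Theorem 3.** Let $\omega$ be a factor of a term, with the variables of $\omega$ in $X$, and let $v_j=\omega\theta_j$. Then the algorithm succeeds. Its output $\pi$ arises from $\omega$ by replacing some subterms $w$, lying inside $\omega$, by variables $x$ such that every $\theta_j$ satisfies $w=x$. In particular, $\pi\theta=\omega\theta$ whenever $\theta$ depends on $\{\theta_1,\ldots,\theta_r\}$.

**Proof.** We show that the remaining words are always $\omega'\theta_j$ for a common suffix $\omega'$ of $\omega$. Let $\omega'$ be non-empty, and let $w$ be the subterm which starts at its first symbol.

Suppose that step 1 applies with $x$. If $w$ extended beyond $\omega'$, the term $x\theta_j$ would be a proper prefix of the term $w\theta_j$. So $w$ lies inside $\omega'$. Both $w\theta_j$ and $x\theta_j$ are then prefixes of $\omega'\theta_j$, so they are equal. The algorithm passes over $w$ and writes $x$.

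If step 1 does not apply, then $w$ is not a variable, and step 2 copies its first symbol. ∎

### 3.3 Candidates

Run the algorithm on all inputs with $|X|\le K$ and $r\le K+1$ in which the $v_j$ and all values of the $\theta_j$ are subterms of $t$. Let $\mathcal C$ be the set of non-variable terms obtained, up to renaming of variables. We call them *candidates*. They can be computed in time $n^{O(K^2)}$, and each has at most $n$ symbols.

The terms defined by a smallest program need not be candidates. The next theorem replaces them by candidates in a way which preserves covers.

**Theorem 4.** Consider the non-variable terms $u$ with at most $K$ variables which have an instance among the subterms of $t$. With each we can associate a candidate $\hat u$ such that $\hat t=t$ and the following hold.

1) $\hat u$ has at most $\|u\|$ different non-variable subterms.
2) Let $\Gamma$ be an internal cover of $u$ by non-variable terms with at most $K$ variables. Then $\hat u$ has an internal cover with at most $|\Gamma|$ pairs, which uses only basic terms and the terms $\hat\tau$ for the non-basic $\tau$ used in $\Gamma$.

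**Proof.** Let $\Theta(u)$ be the set of substitutions $\theta$ on the variables of $u$ for which $u\theta$ is a subterm of $t$. Let $E(u)$ be the set of equations between subterms of $u$ which all members of $\Theta(u)$ satisfy. Let $\sigma_u$ be an idempotent mgu of $E(u)$ which introduces no new variables, and put $\hat u=u\sigma_u$. Recall that $\sigma_u\rho=\rho$ for every unifier $\rho$ of $E(u)$.

By Lemma 1, each non-variable subterm of $\hat u$ is $w\sigma_u$ for a non-variable subterm $w$ of $u$. This proves 1).

Each variable of $\hat u$ is fixed by $\sigma_u$. So any two subterms of $\hat u$ have the form $w\sigma_u$ and $w'\sigma_u$, with $w,w'$ subterms of $u$. If they agree under every $\theta\in\Theta(u)$, then $w=w'$ belongs to $E(u)$, and they are identical.

By Lemma 3 we can choose $\theta_1,\ldots,\theta_r\in\Theta(u)$, with $r\le K+1$, on which all of $\Theta(u)$ depends. Run the algorithm on the terms $\hat u\theta_j=u\theta_j$, with $X$ the set of variables of $\hat u$. By Theorem 3 it replaces a subterm $w$ of $\hat u$ by $x$ only if the two agree on all of $\Theta(u)$. As we have just seen, $w$ is then $x$ itself. So the output is $\hat u$, and $\hat u\in\mathcal C$.

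For 2), let $(\tau,\eta)\in\Gamma$. Since $\tau\eta$ is a subterm of $u$, we have $\eta\theta\in\Theta(\tau)$ for all $\theta\in\Theta(u)$. Hence $\eta$ maps the equations of $E(\tau)$ to equations of $E(u)$. So $\eta\sigma_u$ unifies $E(\tau)$, which gives
$$\sigma_\tau\eta\sigma_u=\eta\sigma_u.$$
It follows that $\hat\tau\eta\sigma_u$ is a subterm of $\hat u$. It also follows that $(\hat\tau,\eta\sigma_u)$ covers $w\sigma_u$ whenever $(\tau,\eta)$ covers $w$. Replace each pair of $\Gamma$ in this way, except that for basic $\tau$ we take $(\tau,\eta\sigma_u)$. All the terms $w\sigma_u$, for non-variable subterms $w$ of $u$, are then covered. ∎

## 4. Directed inverse resolution

### 4.1 An algorithm which keeps the width

A candidate may cover much of $t$ and yet have no short description itself. We therefore give each candidate a price, which measures a description already found for it, and take prices into account when we cover.

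Given prices $p(\tau)\ge0$, the *cost* of a cover $\Gamma$ is $|\Gamma|+\sum p(\tau)$. The sum runs over the different terms $\tau$ used in $\Gamma$. Put $\lambda=2(1+\ln n)$.

**Lemma 4.** For $u\in\mathcal C$, we can find in polynomial time an internal cover by basic terms and candidates whose cost is at most $\lambda$ times the least cost $c^*$ of such a cover.

**Proof.** For each $\tau$ there are at most $n$ pairs $(\tau,\eta)$ with $\tau\eta$ a subterm of $u$. A *bundle* is a set of $l$ such pairs with the same $\tau$. It costs $l+p(\tau)$.

Suppose that $N$ subterms are still uncovered. For each $\tau$ and $l$, form a bundle by choosing $l$ pairs in succession, each covering as many new subterms as possible. This greedy choice covers at least a fraction $1-1/e>1/2$ of what the best $l$ pairs cover (Nemhauser, Wolsey & Fisher, 1978). Add the bundle with the least cost per newly covered subterm, and repeat.

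A cheapest cover splits into bundles of total cost $c^*$. One of them costs at most $c^*/N$ per uncovered subterm which it covers. So we pay at most $2c^*/N$ per new subterm, and at most $2c^*(1+\frac12+\cdots+\frac1n)$ in all. ∎

**Algorithm.** *Directed inverse resolution.*

Input: a ground term $t$.

Output: a program for $t$ of rank at most $K$.

1. Construct $\mathcal C$. Basic terms have price $p_j=0$ at every level $j$.
2. For each non-basic $u\in\mathcal C$, let $\Gamma_1(u)$ consist of one basic pair for each different non-variable subterm of $u$. Put $p_1(u)=|\Gamma_1(u)|$.
3. For $j=2,\ldots,\lceil\log n\rceil$ and each non-basic $u\in\mathcal C$, construct $\Gamma_j(u)$ by Lemma 4 with the prices $p_{j-1}$. Let $p_j(u)$ be its cost.
4. For each level $L$, collect $\Gamma_L(t)$, the covers $\Gamma_{L-1}(\tau)$ of the non-basic terms it uses, and so on down. Make a program from them by Theorem 1.
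5. Return the smallest of these programs.

The running time is $n^{O(K^2)}$. The covers collected for level $L$ have at most $p_L(t)$ pairs together, so their program has size $O(L\,p_L(t))$.

**Theorem 5.** Let $g=g_K(t)$. There is a constant $c$ such that the following hold for every integer $L\ge1$.

1) The algorithm returns a program of rank at most $K$ and size at most $(c\log n)^{2L}\,g^{(L+1)/2}\,n^{1/L}$.
2) Run with $K+1$ in place of $K$, it returns a program of rank at most $K+1$ and size at most $(c\log n)^{2L}\,g^{(L-1)/2}\,n^{1/L}$.

**Proof.** Level 1 gives size $O(n)$, which settles the case $L>\lceil\log n\rceil$. For the other $L$, take the corresponding program of Lemma 2. Let it have $D$ defined names and depth $\delta$. Put
$$F_j(W)=D^{(j-1)/2}\,W^{1/j},\qquad b_j=\kappa\delta(2\lambda)^{j-1}.$$
We prove by induction on $j$ that every non-variable value $u$ of a defined name satisfies
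$$p_j(\hat u)\le b_j\,F_j(\|u\|).\tag{2}$$

For $j=1$ this follows from part 1) of Theorem 4. Let $j\ge2$, and put $W=\|u\|$ and $s=W/F_j(W)$. If $s<1$, the cover of $\hat u$ by basic terms costs at most $W<F_j(W)$, and Lemma 4 gives (2).

Suppose $s\ge1$. Start with the cover of $u$ by $u$ itself. As long as a pair $(\mathrm{val}(B),\eta)$ has $\|\mathrm{val}(B)\|>s$, replace it by the pairs of the calls in the definition of $B$, composed with $\eta$. By (T1) we keep an internal cover of $u$. Function symbols are never replaced, because $s\ge1$.

By (T2), the numbers $\|\mathrm{val}(B)\|$ in one generation of this process add up to at most $W$. So at most $W/s=F_j(W)$ pairs are replaced in each generation. Replacements occur in at most $\delta$ generations, so we end with at most $\kappa\delta F_j(W)$ pairs. Discard those whose term is a variable, since they cover nothing. The others use basic terms and at most $D$ values of defined names, each with at most $s$ function symbols.

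Theorem 4 transfers this cover to $\hat u$. Our choice of $s$ gives $D\,F_{j-1}(s)=F_j(W)$. By Lemma 4 and the induction hypothesis,
$$p_j(\hat u)\le\lambda\big(\kappa\delta F_j(W)+D\,b_{j-1}F_{j-1}(s)\big)=\lambda(\kappa\delta+b_{j-1})F_j(W)\le b_jF_j(W).$$
This proves (2).

Taking $u=t$, the output has size $O\big(L\,\delta\,(2\lambda)^{L-1}D^{(L-1)/2}n^{1/L}\big)$. For 1) insert $D,\delta=O(g)$. For 2) insert $D=O(g\log n)$ and $\delta=O(\log^2n)$. ∎

**Corollary 1.** For fixed $K$, we can construct in polynomial time

1) a program for $t$ of rank at most $K+1$ and size $O(g_K(t)\,n^{1/3}\log^6n)$;
2) a derivation of $t$ of width at most $K$ and size $\exp O(\sqrt{\log n\cdot\log(d\log n)})$, where $d=d_K(t)$.

**Proof.** For 1), take $L=3$ in part 2) of Theorem 5. For 2), take $L=\lceil\sqrt{\log n/\log(d\log n)}\,\rceil$ in part 1). Use both directions of Theorem 2, and $d\le n+1$. ∎

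### 4.2 Reaching a logarithmic factor

The loss in Theorem 5 arises because different candidates may be described in unrelated ways. We can avoid it by describing a generalization through earlier examples of it, instead of through a definition.

**Theorem 6.** For fixed $K$, there is a code which gives every ground term $t$ a code word of $O(g_K(t)\log n)$ bits. Encoding and decoding take time polynomial in $n$.

**Proof.** We write the word $t$ from left to right as a sequence of *phrases*. A phrase of the first kind is one function symbol. A phrase of the second kind consists of at most $K+1$ examples $(v_j,\theta_j)$ and a further ground substitution $\theta$, on at most $K$ variables. All $v_j$ and all values of the substitutions must be factors of the part already written. The phrase stands for $\pi\theta$, where $\pi$ is the output of the algorithm of section 3.2. With one example and no variables, it copies an earlier factor.

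A phrase is specified by $O(K^2)$ positions in $t$, hence by $O(\log n)$ bits. A shortest sequence of phrases can be found in polynomial time, as a shortest path through the prefixes of $t$. It remains to show that $O(g)$ phrases suffice, where $g=g_K(t)$.

Take a trimmed program of size $g$ and rank at most $K$. Number the parameters of each name $A$ in the order of their first occurrences in its value. Then
$$\mathrm{val}(A)=\omega_{A,0}\,x_1\,\omega_{A,1}\cdots x_k\,\omega_{A,k},$$
where the *segment* $\omega_{A,i}$ contains only the variables $x_1,\ldots,x_i$. A call $B(e_1,\ldots,e_l)$ with substitution $\eta$ has the value
$$(\omega_{B,0}\eta)\ \mathrm{val}(e_1)\ (\omega_{B,1}\eta)\cdots\mathrm{val}(e_l)\ (\omega_{B,l}\eta).$$

Apply this decomposition to the right-hand side $e$ of $A$, and recursively to the displayed $\mathrm{val}(e_i)$. This cuts $\mathrm{val}(A)$ into *pieces*, at most three for each symbol of $e$. A piece is a single variable or a word $\omega_{B,i}\eta$. In the latter case $x_1\eta,\ldots,x_i\eta$ occur to its left, so it contains no first occurrence of a parameter of $A$. Every segment of $A$ is therefore a concatenation of whole pieces.

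We now give a recursive procedure for writing a word $\omega_{A,i}\theta$ which forms that segment of an occurrence of $\mathrm{val}(A)\theta$ in $t$. The terms $x_1\theta,\ldots,x_i\theta$ have then already been written. For each segment we keep a list of examples, initially empty. We restrict $\theta$ to $x_1,\ldots,x_i$ when we compare or store it.

- If the segment is empty, there is nothing to write. Otherwise, if $A$ is a function symbol, we use a phrase of the first kind.
- Otherwise, if $\theta$ depends on the substitutions in the list, we use one phrase of the second kind with the listed examples. This is correct by Theorem 3.
- Otherwise we *expand* the segment and write its pieces in order. A variable piece repeats an earlier parameter, so it needs one copy phrase. The other pieces are written recursively. Afterwards we add $(\omega_{A,i}\theta,\theta)$ to the list.

We start with the only segment of the last name, which is $t$. The program is not recursive, so a segment is never met during its own expansion. By Lemma 3 each segment is expanded at most $K+1$ times, and no list becomes longer than that. All segments together have at most $3g$ pieces. So we use at most $3(K+1)g$ phrases. ∎

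Such a code word can be turned into a derivation. We use the known ability of unification to simulate computations (Mairson, 1990), in the following form.

**Lemma 5.** Fix a Turing machine. Suppose that on the bit string $z$ it halts within $T\ge2$ steps with output $t$. From $z$ and $T$ we can construct, in polynomial time, a derivation of $t$ of size $O(|z|+\log T)$.

**Proof.** With a polynomial change of $T$, we may assume that the machine has one tape and builds its output on a stack of terms. In each step it may apply one function symbol to the top entries of the stack. After halting it stays in the same configuration. Number both the states and the tape symbols $1,\ldots,b$.

Write $[e_1,\ldots,e_k]$ for $f(e_1,f(e_2,\ldots f(e_{k-1},e_k)\ldots))$. Code the number $i$ by $\langle i\rangle=[x_1,\ldots,x_b,x_i]$, with fresh variables at every use. A configuration is
$$[\langle\text{state}\rangle,\ \langle\text{scanned symbol}\rangle,\ \text{left tape},\ \text{right tape},\ \text{stack}],$$
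where the two parts of the tape are lists of codes. One step is described by the unit clause
$$S_0\big(\,[\,[E_1,\ldots,E_b,y],\ y,\ f(l,l'),\ f(r,r'),\ [o_1,\ldots,o_K,o]\,],\ w\,\big),\qquad E_i=[N_{i1},\ldots,N_{ib},w].$$
Here $N_{ij}$ is the next configuration for state $i$ and symbol $j$. It is written with the variables $l,l',r,r',o_1,\ldots,o_K,o$, and with fresh codes for the new state and the written symbol.

Unify the first argument with a configuration. The code of state $i$ forces $y=E_i$, and the code of symbol $j$ then forces $w=N_{ij}$. The other codes on the tape are not instantiated, and each occurs once in $N_{ij}$. So $w$ is the next configuration, in the same form.

Let $m=\lceil\log T\rceil$. Add the unit clause $B_0(f(\langle\text{blank}\rangle,x),x)$ and, for $j<m$, the clauses
$$S_{j+1}(x,w)\vee{\sim}S_j(x,y)\vee{\sim}S_j(y,w),\qquad B_{j+1}(x,w)\vee{\sim}B_j(x,y)\vee{\sim}B_j(y,w).$$
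The last clause is
$$P(v)\vee{\sim}B_m(l,a)\vee{\sim}B_m(r,a)\vee{\sim}S_m(I,[x_1,x_2,x_3,x_4,f(v,x_5)]),$$
where $I=[\langle\text{start}\rangle,\langle\text{blank}\rangle,l,[\langle z_1\rangle,\ldots,\langle z_{|z|}\rangle,r],o]$.

Resolving with the unit clauses gives the same result as unfolding all clauses and solving the resulting equations. The literals with $B_m$ supply $2^m$ independent blanks on each side. The literal with $S_m$ then performs $2^m$ steps. The variable $o$ supplies dummy entries below the real stack. So the equations are solvable, all the unit clauses exist, and $v$ becomes $t$. ∎

Apply Lemma 5 to the decoder of Theorem 6, and use Theorem 2.

**Corollary 2.** For fixed $K$, we can construct in polynomial time a derivation of $t$, of unrestricted width, whose size is $O(g_K(t)\log n)$, and hence $O(d_K(t)^2\log n)$.

### 4.3 The bound on the width is needed

**Theorem 7.** Suppose that one-way functions exist, and let $0<\varepsilon<1$. There is no polynomial-time algorithm which returns a derivation of every ground term $t$, and returns one of size at most $n^{1-\varepsilon}$ whenever $t$ has a derivation, of any width, of size at most $n^\varepsilon$.

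**Proof.** Choose an integer $c>1/\varepsilon$. By the theorem of Håstad, Impagliazzo, Levin and Luby (1999), there is a polynomial-time generator from $m$ bits to $N=m^c$ bits whose output cannot be distinguished from a random string in polynomial time.

Represent a string of $N$ bits by $[e_1,\ldots,e_N,a]$, where each $e_i$ is $a$ or $f(a,a)$. Then $N\le n\le5N$. By Lemma 5, each output of the generator has a derivation of size $O(m)$. This is at most $n^\varepsilon$ for large $m$.

Up to renaming there are only $2^{o(N)}$ derivations of size at most $(5N)^{1-\varepsilon}$. So almost no random string has one. The size of the derivation returned would therefore distinguish the two distributions. ∎

### 4.4 Related work

Logarithmic approximations are known for string grammars (Rytter, 2003; Charikar et al., 2005) and for linear tree grammars (Jeż & Lohrey, 2016). By example (*iii*), any method which returns a linear grammar can be worse than the non-linear optimum by a factor $n^{1-o(1)}$. We know of no earlier polynomial-time algorithm with a ratio $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$, against non-linear grammars of bounded rank.

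Finding a small program is the first-order *library learning* problem of Cao et al. (2023). They take candidates from anti-unification of pairs of subterms, and note that this can lose optimal patterns. Theorem 4 gives a polynomial set which preserves covers at bounded rank. Bowers et al. (2023) search for one abstraction at a time, and Hernandez Cano et al. (2026) prove a version of that single step NP-complete. Wernhard and Zombori (2025) view the Metamath library as a non-linear grammar, report an average of two parameters per definition, and compress it heuristically.

Several of our tools are adapted from earlier work. The translation into clauses is close to the flattening of Rouveirol and Puget (1989). The extraction of subterms in Theorem 1 resembles unification on compressed terms (Gascón, Godoy & Schmidt-Schauß, 2011). Lemma 2 is a simple form of grammar balancing (see Ganardi, Jeż & Lohrey, 2021). Lemma 3 is the dimension argument of Lassez, Maher and Marriott (1988), and Lemma 4 is greedy set covering (Chvátal, 1979). Trading the number of levels against a root of $n$ is familiar from the directed Steiner problem (Charikar et al., 1999). Theorem 6 extends Rytter's comparison of grammars with Lempel–Ziv parsing to phrases which are copied by analogy. Theorem 7 is the standard argument that a good compressor detects pseudorandom strings.

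## 5. Conclusions

For a fixed number of variables, polynomially many term partitions suffice, and covers let us assemble them into a theory with a guaranteed size. A fact with a derivation of bounded width and size $n^{o(1)}$ can thus be given such a derivation in polynomial time. Assuming one-way functions, this fails without the bound on the width.

Our logarithmic factor is obtained only by a derivation which runs a decoder. We do not know whether a polylogarithmic factor is possible with an output of bounded width. The running time $n^{O(K^2)}$ is also too high for direct use.
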